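# Existence of Dual Solutions in Continuous-Time Contracting Problems with Limited Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong duality theorems of Miao and Zhang (2015) assume that the dual problem has a solution. This paper gives conditions on primitives under which a solution exists, in an enlarged class of multipliers. There are finitely many parties, any of whom may lack commitment. The filtration is arbitrary and discounting may be heterogeneous. Utilities satisfy Inada conditions, one party may be risk neutral, and first-best values are finite. For integrable outside options, there is no duality gap whenever some plan is sustainable. If the outside option is autarky, possibly with a flow penalty, and utilities satisfy a curvature condition, then the dual problem has a solution. This solution obeys a transversality condition and can explode only when no further risk sharing is sustainable. No Slater condition is used. The curvature condition holds under constant relative or absolute risk aversion, and it is sharp. For a risk-neutral principal and a smooth, strictly risk-averse agent who discount at the same rate and can both return to autarky, the dual problem has a solution for every income process with a finite first best if and only if the condition holds.

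*JEL Classification:* C61, D86, E21

*Keywords:* limited commitment, risk sharing, dual attainment, transversality, Pareto weights

## 1 Introduction

When people can leave a risk-sharing arrangement, efficient consumption is usually described by Pareto weights that rise whenever a participation constraint binds. Miao and Zhang (2015) turn this description into a method for continuous-time models, in which the weights solve a dual singular control problem. Their strong duality theorems (Theorems 2 and 5) concern two parties and a scalar diffusion. They state that a dual solution yields an optimal contract, provided that the solution exists and that it and several of its perturbations are integrable. In their examples the solution is found by solving a Hamilton-Jacobi-Bellman equation in closed form.

The standard route to the existence of multipliers is a Slater condition, which asks for a plan that leaves every constraint uniformly slack. This is hard to verify and often false. Autarky makes every constraint bind, and the gains from trade may fade or disappear along some histories. A limit of approximate multipliers may then explode. It may also carry a bubble, meaning that the value of outstanding promises does not vanish in the long run.

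This paper proves three results. Throughout, utilities satisfy Inada conditions, except that one party may be risk neutral, and first-best values are finite.

First, there is no duality gap (Theorem 2). This holds for any finite number of parties, any filtration, heterogeneous discounting, and any integrable outside options for which some plan is sustainable.

Second, the dual problem has a solution (Theorem 3). This is the main result, and it needs two more assumptions. One restricts the outside options and covers autarky with or without a flow penalty. The other is a curvature condition on each utility function. The solution satisfies the first-order, complementary slackness and transversality conditions exactly. It stays finite as long as any risk sharing remains sustainable.

Third, the curvature condition cannot be weakened (Theorem 4). Consider a risk-neutral principal and a smooth, strictly risk-averse agent, with a common discount rate and autarky as the outside option of both. If the agent's utility violates the condition, some deterministic income path leaves the dual problem without a solution. I also show that the class of multipliers has to be larger than that of Miao and Zhang. With constant relative risk aversion and bounded income, the unique dual solution can give income an infinite present value (Proposition 3).

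The main step in the proof is to exclude a bubble. I take a limit of approximate dual solutions and form the componentwise minimum of this limit and each approximation. The minimum is bounded and increasing, so it carries no bubble. A pointwise inequality (Lemma 3) bounds the gains from trade that it measures by an integrable term plus the duality gap of the approximation. No value is therefore lost in the limit.

**Related Literature** The model goes back to Thomas and Worrall (1988) and Kocherlakota (1996). Cumulative multipliers are used by He and Pagès (1993) for borrowing constraints, and by Marcet and Marimon (2019) and Pavoni, Sleet, and Messner (2018) for contracts in discrete time. The dual functional below and the integration by parts behind weak duality are those of Miao and Zhang (2015), rewritten in terms of surpluses.

Much of the continuous-time literature solves particular models. Grochulski and Zhang (2011), Jeon, Koo, and Park (2019), and Ha, Jeon, and Kim (2026) treat one constrained party. Problems with a single increasing control can also be handled in a general filtration by the representation theorem of Bank and El Karoui (2004). Zervos (n.d.) announces a free-boundary analysis of a symmetric two-agent model with mean-reverting income shares.

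The closest general results are in discrete time. Alvarez and Jermann (2000) link efficiency to high implied interest rates, that is, to a finite present value of aggregate income. Bloise and Reichlin (2011) study this link under uniform gains to trade. Martins-da-Rocha and Vailakis (2015) remove that hypothesis and characterize efficient allocations by approximation. Theorem 3 also dispenses with uniform gains, but it delivers one exact multiplier for the original economy.

The use of curvature to decide whether transfers can be rolled over forever is due to Cass (1972). Enlarging the dual domain and then finding the exact condition on utility follows the pattern of Kramkov and Schachermayer (1999). The compactness tools come from Delbaen and Schachermayer (1994) and Žitković (2010), and Bank and Riedel (2001) apply similar tools to increasing processes. Theorem 2 is a fairly direct application of these tools. The new arguments are those for Theorems 3 and 4.

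## 2 Limited Commitment with Many Parties

Let $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. "Almost everywhere" (a.e.) refers to $P\otimes dt$. For vectors, $|\cdot|$ is the maximum norm, inequalities and the minimum $\wedge$ are componentwise, and $\mathbf 1_i$ is the $i$th unit vector.

There are $N\ge2$ parties. Party $i$ has a utility function $u_i$ on an interval $I_i$, a discount factor $\beta^i_t>0$, and an income $Y^i_t\in I_i$. Both processes are progressively measurable.

**Assumption 1** *Each $I_i$ is $(0,\infty)$ or $\mathbb R$, and $u_i'$ is a continuous decreasing bijection from $I_i$ onto $(0,\infty)$. As an exception, one party may have $u_i(c)=c$ on $\mathbb R$.*

If $I_i=(0,\infty)$, set $u_i(0)=u_i(0+)$ and $u_i(c)=-\infty$ for $c<0$. An *allocation* at date $t$ is a vector $c$ with $\sum_ic^i=\sum_iY^i_t$. Its flow surplus $s_t(c)$ has components

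$$s^i_t(c)=\beta^i_t\big(u_i(c^i)-u_i(Y^i_t)\big).\tag{1}$$

A *plan* is a progressively measurable process of allocations $C$ with $E\int_0^\infty|s_t(C_t)|dt<\infty$. Its continuation surplus is the right-continuous version of $S_t(C)=E_t\int_t^\infty s_v(C_v)dv$.

The parties in a set $J\subseteq\{1,\dots,N\}$ lack commitment. A plan is *sustainable* if, almost surely,

$$S^i_t(C)+D^i_t\ge0\qquad\text{for all }t\ge0,\ i\in J.\tag{2}$$

The *default cost* $D^i$ is the continuation value of $Y^i$ minus the outside value, in date-0 utility. Thus $D=0$ means that the outside option is autarky. Each $D^i$ is assumed to be optional and integrable, in the sense that $E[|D^i_\tau|1_{\tau<\infty}]$ is bounded over stopping times $\tau$. Set $D^i=0$ for $i\notin J$.

Fix Pareto weights $x\in\mathbb R^N_+\setminus\{0\}$, with $x^i>0$ for $i\notin J$.

**Primal problem:**

$$V(x)=\sup\{x\cdot S_0(C):C\text{ is sustainable}\}.\tag{3}$$

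Corollary 1 treats the formulation with promised values.

### 2.1 The Dual Problem

Let $F_t$ be the set of $s\in\mathbb R^N$ such that $s\le s_t(c)$ for some allocation $c$. Define the dual function

$$G_t(y)=\sup_{s\in F_t}y\cdot s,\qquad y\in\mathbb R^N_+.\tag{4}$$

It is nonnegative, convex, lower semicontinuous and positively homogeneous. The next assumption says that first-best values are finite.

**Assumption 2** $E\int_0^\infty G_t(y)dt<\infty$ *for every* $y\in(0,\infty)^N$.

Assumptions 1 and 2 are in force throughout Section 2.

A *multiplier* is an adapted, right-continuous, nondecreasing process $X$ with values in $\mathbb R^N_+\cup\{(\infty,\dots,\infty)\}$, such that $X_0\ge X_{0-}:=x$ and $X^i\equiv x^i$ for $i\notin J$. Its explosion time is $\zeta=\inf\{t:|X_t|=\infty\}$. If some party can commit, then $\zeta=\infty$. Integrals against $dX$ include the jump at time 0. The dual objective is

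$$\mathcal L(X)=E\int_0^\zeta G_t(X_t)\,dt+E\int_{[0,\zeta)}D_t\cdot dX_t.\tag{5}$$

Let $\mathcal B$ be the set of multipliers whose values for $t\ge0$ lie in a nonrandom compact subset of $(0,\infty)^N$. On $\mathcal B$, the objective is finite.

When $D\ge0$, the objective is defined in $[0,\infty]$ for every multiplier, and a larger class can be used. Put $\tau_k=k\wedge\inf\{t:|X_t|\ge k\}$, so that the intervals $[0,\tau_k)$ increase to $[0,\zeta)$. Let $\mathcal I(x)$ be the set of multipliers that satisfy the transversality condition

$$\lim_{k\to\infty}E\big[X_{\tau_k-}\cdot S_{\tau_k}(C)\big]=0\quad\text{for every sustainable }C.\tag{6}$$

Condition (6) holds if $\zeta=\infty$ and $E\int_0^\infty\sum_iX^i_t|s^i_t(C_t)|dt<\infty$ for every sustainable $C$. This is the kind of integrability that Miao and Zhang work with. In particular, $\mathcal B\subset\mathcal I(x)$.

**Dual problem (for $D\ge0$):** minimize $\mathcal L(X)$ over $X\in\mathcal I(x)$.

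### 2.2 Weak and Strong Duality

**Theorem 1** (weak duality) *Let $C$ be sustainable. Suppose that $X\in\mathcal B$, or that $D\ge0$ and $X\in\mathcal I(x)$. Then*

$$\mathcal L(X)=x\cdot S_0(C)+E\int_0^\zeta\big[G_t(X_t)-X_t\cdot s_t(C_t)\big]dt+E\int_{[0,\zeta)}(S_t(C)+D_t)\cdot dX_t.\tag{7}$$

*Hence $x\cdot S_0(C)\le\mathcal L(X)$, with equality exactly when*

$$X_t\cdot s_t(C_t)=G_t(X_t)\quad\text{a.e. on }\{t<\zeta\},\tag{8}$$

$$\int_{[0,\zeta)}(S_t(C)+D_t)\cdot dX_t=0\quad\text{a.s.}\tag{9}$$

Condition (8) says that consumption is statically efficient at the current weights. Condition (9) says that a weight rises only when its owner's constraint binds.

**Theorem 2** (strong duality) *If a sustainable plan exists, then problem (3) has a solution $C^*$, which is unique a.e., and*

$$V(x)=\inf_{X\in\mathcal B}\mathcal L(X).$$

Here the default cost may have either sign and need not have regular paths. When $D\ge0$, the plan $Y$ is sustainable, and the two theorems show that the dual problem has value $V(x)$.

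### 2.3 Existence of a Dual Solution

Call a process *regular* if it is the optional projection of a continuous, possibly non-adapted, process $Q$ with $E\sup_t|Q_t|<\infty$ and $Q_t\to0$ as $t\to\infty$. Every surplus process $S^i(C)$ is regular.

**Assumption 3** *For each $i\in J$, $D^i$ is regular. There are a constant $\kappa\ge1$ and progressively measurable processes $\pi^i\ge0$ with $E\int_0^\infty\pi^i_tdt<\infty$ such that*

$$\Pi^i\le D^i\le\kappa\,\Pi^i,\qquad\text{where }\Pi^i_t=E_t\int_t^\infty\pi^i_v\,dv.\tag{10}$$

Set $\pi^i=0$ for $i\notin J$. The leading case is autarky, $D=\pi=0$. A flow penalty for default gives $D=\Pi$. The benchmark $Y$ may also be any interior division of aggregate income. The assumption therefore covers any outside options for which some interior plan has a continuous slack lying between two positive multiples of $e^{-\rho t}$, with $\rho>0$.

For $c\in I_i$ and $h\in\mathbb R$, define

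$$b_i(c,h)=h-\frac{u_i(c+h)-u_i(c)}{u_i'(c)}\in[0,\infty].\tag{11}$$

This is the loss due to curvature, in units of consumption, from moving $c$ to $c+h$. It is convex in $h$ and vanishes at $h=0$.

**Assumption 4** (curvature) *There is $K\ge1$ such that, for every $i$ and all $c,h$ with $c\in I_i$ and $c-h\in I_i$,*

$$\min\{|h|,\ b_i(c,h/K)\}\le K\,b_i(c,-h).\tag{12}$$

Think of $h$ as a transfer that takes income $c-h$ to consumption $c$. Then $b_i(c,-h)$ is the gain from that trade. Condition (12) requires either that the gain be at least a fixed fraction of the transfer, or that a slight enlargement of the transfer cost at most a fixed multiple of the gain.

**Proposition 1** *Condition (12) holds for some $K$ if utility is linear on $\mathbb R$, has constant absolute risk aversion on $\mathbb R$, or is $C^2$ on $(0,\infty)$ with relative risk aversion between two positive constants. It fails for every $K$ if utility is $C^2$ on $(0,\infty)$ and relative risk aversion tends to zero as $c\to\infty$.*

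The following is the main result.

**Theorem 3** (dual attainment) *Under Assumptions 1–4, there is $X^*\in\mathcal I(x)$ with*

$$\mathcal L(X^*)=\min_{X\in\mathcal I(x)}\mathcal L(X)=V(x).$$

*The pair $(C^*,X^*)$ satisfies (8) and (9). From the explosion time of $X^*$ onward, $D=0$ and every sustainable plan equals $Y$ a.e. A sustainable plan is optimal if and only if it satisfies (8) and (9) with some $X\in\mathcal I(x)$.*

Unlike Theorems 2 and 5 of Miao and Zhang, this theorem makes no assumption about an endogenous object. It applies to their Examples I and II, and also to their Example III, which lies outside their general theory.

When nobody can commit, every Pareto efficient sustainable plan solves (3) for some $x$, by the separating hyperplane theorem. Zero weights are allowed, so Theorem 3 supports the whole frontier, including its endpoints. When $D=0$, the model also contains discrete-time economies: hold the filtration, incomes and discount factors constant on each interval $[n,n+1)$.

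**Corollary 1** (promised values) *Let Assumptions 1–4 hold and let $J\supseteq\{2,\dots,N\}$. Suppose that some sustainable plan has $S^i_0>w^i$ for all $i\ge2$. Then*

$$\max\{S^1_0(C):C\text{ sustainable},\ S^i_0(C)\ge w^i\ \forall i\ge2\}=\min_{x\ge0,\ x^1=1}\ \min_{X\in\mathcal I(x)}\Big\{\mathcal L(X)-\sum_{i\ge2}x^iw^i\Big\},$$

*and both sides are attained.*

The strict inequality in the corollary concerns date 0 only. The next result shows that the plan determines the multiplier.

**Proposition 2** *Let $x\in(0,\infty)^N$, and let two multipliers satisfy (8) and (9) with the same sustainable plan. They coincide before the first time at which one of them explodes or all $N$ parties have binding participation constraints.*

## 3 A Principal and an Agent

In this section $N=2$, $J=\{1,2\}$, $D=0$, and $\beta^1_t=\beta^2_t=e^{-\rho t}$ with $\rho>0$. Party 1 is a risk-neutral principal with no income. Party 2 is an agent whose utility $u$ is $C^2$ on $(0,\infty)$, with $u''<0$, $u'(0+)=\infty$ and $u'(\infty)=0$. This is Example II of Miao and Zhang with general utility and general income.

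### 3.1 Necessity of the Curvature Condition

**Theorem 4** (sharpness) *In the model of this section, the following are equivalent.*

*(i) The function $u$ satisfies (12) for some $K\ge1$.*

*(ii) The dual problem has a solution for every income process satisfying Assumption 2 and every $x$.*

*(iii) The dual problem has a solution for every deterministic, piecewise constant income path satisfying Assumption 2 and every $x\in(0,\infty)^2$.*

The Inada conditions alone are therefore not enough. For example, existence fails for some income path when $u'(c)=1/\ln(1+c)$, because relative risk aversion tends to zero.

To see why, suppose that (12) fails. Then there are transfers that are almost costless at their current size but much more costly to enlarge. The proof arranges these transfers so that the two parties pass a claim back and forth forever. The resulting plan is optimal, yet the value of the claim stays bounded away from zero.

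### 3.2 An Example with Infinite Present Value

Miao and Zhang require aggregate income to have a finite value at the principal's weight (their condition (53)). With general incomes, no existence theorem is possible under that requirement.

**Proposition 3** *In the model of this section, let $u$ satisfy (12). There are weights $x\in(0,\infty)^2$ and a deterministic income path, bounded and bounded away from zero, with the following properties. The optimal plan makes a nonzero transfer at every date. The dual solution $X^*$ is unique and never explodes, but*

$$\int_0^\infty e^{-\rho t}X^{*1}_tY^2_t\,dt=\infty.$$

## 4 Conclusion

With Inada utilities and finite first-best values, the continuous-time contracting problem has no duality gap whenever it is feasible. When the outside option is autarky, or more generally satisfies Assumption 3, a curvature condition on utility ensures that exact multipliers exist. In the principal-agent model of Section 3, that condition is also necessary for existence across all income processes.

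Two questions remain open. I have not proved attainment for outside options that violate Assumption 3, and I have shown necessity of the curvature condition only when the other party is risk neutral.

## Appendices

## A Proofs

Integrals without limits are over $[0,\infty)$. Two standard facts are used (Dellacherie and Meyer (1982), Chapter VI). Let $H$ be the optional projection of a measurable process $Q$ with $E\sup_t|Q_t|<\infty$. Then $E\int H\,dZ=E\int Q\,dZ$ for every bounded, adapted, right-continuous, nondecreasing $Z$. Moreover, $H$ is right continuous if $Q$ is.

**Lemma 1** *Let $Z$ and $Z^n$ be uniformly bounded, adapted, right-continuous, nondecreasing real processes with the same constant value at $0-$.*

*(i) If $f$ is progressively measurable, $E\int|f|dt<\infty$, and $M_t=E_t\int_t^\infty f_vdv$, then*

$$E\int Z_tf_t\,dt=Z_{0-}M_0+E\int M\,dZ.$$

*(ii) If $Z^n\to Z$ a.e. and $H$ is regular, then $E\int H\,dZ^n\to E\int H\,dZ$.*

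**Proof:** Part (i) follows from Fubini's theorem and the first fact above. For (ii), let $q$ be a $C^1$ function with compact support in $[0,\infty)$. Then $\int q\,dZ^n=-\int q'(Z^n-Z_{0-})dt$. On almost every path this converges to $\int q\,dZ$ for all such $q$. The masses are uniformly bounded, so convergence extends to every continuous $q$ that vanishes at infinity. Apply this to the paths of $Q$ and use dominated convergence. Q.E.D.

A *selection* is a progressively measurable process $s$ with $s_t\in F_t$ a.e.

**Lemma 2**

*(i) The set $F_t$ is closed and convex.*

*(ii) For $y\in(0,\infty)^N$ and $a\in\mathbb R$, the selections with $E\int y\cdot s\,dt\ge a$ form a bounded subset of $L^1$.*

*(iii) If $X\in\mathcal B$, then $\mathcal L(X)$ is finite, and some integrable selection satisfies $X\cdot s=G(X)$.*

*(iv) For every integrable selection $s$, there is a plan $C$ with $s(C)\ge s$.*

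**Proof:** Let $k^i_t(a)$ be the least consumption that gives party $i$ a flow surplus of at least $a$, or $+\infty$ if there is none. This function is convex and lower semicontinuous, and

$$F_t=\Big\{s:\sum_ik^i_t(s^i)\le\sum_iY^i_t\Big\}.$$

This proves (i). Applying (4) at the two points $y\pm\frac12y^i\mathbf 1_i$ and using $G\ge0$ gives, for $s\in F_t$,

$$\tfrac12y^i|s^i|\le G_t(y+\tfrac12y^i\mathbf 1_i)+G_t(y-\tfrac12y^i\mathbf 1_i)-y\cdot s.\tag{A.1}$$

This proves (ii).

For (iii), convexity bounds $G_t$ on a compact box in $(0,\infty)^N$ by the sum of its values at the vertices, which is integrable. Also $E\int|D^i|dX^i<\infty$, by changing variables to the passage times of $X^i$. For $y\in(0,\infty)^N$, Assumption 1 gives a unique allocation at which $y^i\beta^i_tu_i'(c^i)$ is the same for all $i$. This allocation attains $G_t(y)$ and depends measurably on $(y,\beta_t,Y_t)$. At $y=X_t$, its surplus is integrable by (A.1).

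For (iv), give each party $k^i_t(s^i_t)$ and give the remainder to one party. The resulting surplus is at least $s$, and it is integrable by (ii). Q.E.D.

The next lemma is the only place where Assumption 4 enters the existence proof.

**Lemma 3** *Let Assumption 4 hold and fix $(\omega,t)$. Let $y\in\mathbb R^N_+\setminus\{0\}$, and let $c$ be an allocation whose surplus $s=s_t(c)$ is finite and satisfies $y\cdot s=G_t(y)$. Then, for every $z\in(0,\infty)^N$,*

$$(y\wedge z)\cdot s\le N^2K^2\big[G_t(y)+G_t(z)-z\cdot s\big].\tag{A.2}$$

**Proof:** Drop the index $t$. Put $h_i=c^i-Y^i$ and $g=G(z)-z\cdot s\ge0$.

A party with $y^i=0$ must have $I_i=(0,\infty)$ and $c^i=0$, since otherwise some of its consumption could be given to a party with positive weight. A party with $y^i>0$ has $c^i\in I_i$. Indeed, if $c^i=0\notin I_i$, then some $j$ has $c^j>Y^j$, and a small transfer from $j$ to $i$ raises $y\cdot s$ because $u_i'(0+)=\infty$. It follows that $y^i\beta^iu_i'(c^i)$ takes a common value $\lambda>0$ among the parties with positive weight.

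For these parties, set $B_i=b_i(c^i,-h_i)$ and $r_i=\min\{1,z^i/y^i\}$. For the others, set $B_i=Y^i$ and $r_i=1$. In both cases $B_i\ge0$ and $y^is^i=\lambda(h_i+B_i)$. Since $\sum_ih_i=0$,

$$G(y)=\lambda\sum_iB_i,\qquad(y\wedge z)\cdot s\le G(y)+\lambda\sum_ir_ih_i.\tag{A.3}$$

For pairs with $h_i>0>h_j$, choose $f_{ij}\ge0$ such that $\sum_jf_{ij}=h_i$ and $\sum_if_{ij}=|h_j|$. Then $\sum_ir_ih_i=\sum_{i,j}f_{ij}(r_i-r_j)$. I claim that each pair satisfies

$$\lambda f_{ij}(r_i-r_j)\le Kg+K^2\lambda(B_i+B_j).\tag{A.4}$$

This is clear if $r_i\le r_j$, if $|h_i|\le KB_i$, or if $|h_j|\le KB_j$. In the remaining case, both parties have positive weight and $r_j=z^j/y^j$. Condition (12) then gives $b_i(c^i,h_i/K)\le KB_i$ and $b_j(c^j,h_j/K)\le KB_j$. Move the amount $v=f_{ij}/K$ from $j$ to $i$, and evaluate the change at the weights $z$. Party $i$ gains and $z^i\ge r_iy^i$, so

$$g\ge\lambda\big[r_i\big(v-b_i(c^i,v)\big)-r_j\big(v+b_j(c^j,-v)\big)\big]\ge\lambda\big[(r_i-r_j)v-K(B_i+B_j)\big].$$

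This proves (A.4). There are at most $N^2/4$ pairs, and $\lambda(B_i+B_j)\le G(y)$. Summing (A.4) and using (A.3) gives (A.2). Q.E.D.

**Proof of Theorem 1:** For $X\in\mathcal B$, equation (7) follows from Lemma 1(i). For $X\in\mathcal I(x)$, apply that lemma to the process equal to $X$ before $\tau_k$ and to $X_{\tau_k-}$ from $\tau_k$ onward. Writing $s=s(C)$ and $S=S(C)$, this gives

$$E\int_0^{\tau_k}X\cdot s\,dt+E[X_{\tau_k-}\cdot S_{\tau_k}]=x\cdot S_0+E\int_{[0,\tau_k)}S\cdot dX.$$

Add $E\int_0^{\tau_k}(G(X)-X\cdot s)dt+E\int_{[0,\tau_k)}D\cdot dX$ to both sides. Letting $k\to\infty$ gives (7), by (6) and monotone convergence. The last two terms in (7) are nonnegative, and they vanish exactly under (8) and (9). Q.E.D.

**Proof of Theorem 2:** Let $v=\inf_{\mathcal B}\mathcal L$. It is finite, and $v\ge V(x)$ by Theorem 1. For a selection $s$ and $X\in\mathcal B$, define

$$L(s,X)=\mathcal L(X)-E\int\big(G(X)-X\cdot s\big)dt=E\int X\cdot s\,dt+E\int D\cdot dX.$$

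By Fatou's lemma, $L(\cdot,X)$ is upper semicontinuous for a.e. convergence. By Lemma 2(iii), its maximum over integrable selections is $\mathcal L(X)$.

Step 1. Let $\mathbf 1_J=\sum_{i\in J}\mathbf 1_i$, and regard $y=x+\mathbf 1_J$ as a constant element of $\mathcal B$. For $X\in\mathcal B$ and $0<\varepsilon<1$, let $\mathcal K(X,\varepsilon)$ be the set of selections with $L(s,y)\ge v-1$ and $L(s,X)\ge v-\varepsilon$. These sets are convex and lie in a common bounded subset of $L^1$. They are closed for convergence in probability under $P\otimes e^{-t}dt$.

They also have the finite intersection property. To see this, take $X_1=y,X_2,\dots,X_p\in\mathcal B$. Suppose that the convex set of vectors $(L(s,X_j))_{j\le p}$, with $s$ an integrable selection, misses $(v-\varepsilon,\infty)^p$. Separation gives convex weights $\theta_j$ with $L(s,\sum_j\theta_jX_j)\le v-\varepsilon$ for all such $s$. Then $\mathcal L(\sum_j\theta_jX_j)\le v-\varepsilon$, contradicting the definition of $v$.

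Step 2. Theorem 3.1 of Žitković (2010) states the following. In a closed convex set of nonnegative random variables that is bounded in probability, every family of closed convex subsets with the finite intersection property has a common point.

Choose linearly independent $y_1,\dots,y_N\in(0,\infty)^N$. The affine homeomorphism $s\mapsto(G(y_j)-y_j\cdot s)_j$ maps selections to nonnegative functions on $\Omega\times\mathbb R_+\times\{1,\dots,N\}$. The theorem therefore gives an integrable selection $s^*$ with $L(s^*,X)\ge v$ for all $X\in\mathcal B$. Writing $S^*_t=E_t\int_t^\infty s^*$, Lemma 1(i) gives

$$x\cdot S^*_0+E\int(S^*+D)\cdot dX\ge v\qquad\text{for all }X\in\mathcal B.$$

Step 3. Take $X=x+\delta\mathbf 1_J+k\mathbf 1_i1_{[\tau,\infty)}$, where $\delta>0$, $i\in J$ and $\tau$ is a stopping time. Letting $k\to\infty$ gives $E[(S^{*i}_\tau+D^i_\tau)1_{\tau<\infty}]\ge0$. Since $\tau$ is arbitrary, the optional section theorem gives $S^{*i}+D^i\ge0$ at all times, almost surely. Taking $k=0$ and letting $\delta\downarrow0$ gives $x\cdot S^*_0\ge v$. The plan supplied by Lemma 2(iv) is thus sustainable and has value at least $v$. It is optimal, and $V(x)=v$.

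Step 4. Suppose that two optimal plans differ on a set of positive measure. At each point of this set they differ for at least two parties, one of whom has strictly concave utility. The average of the two flow surpluses can then be delivered with resources left over. Giving the remainder to a party with $x^i>0$ produces a better sustainable plan, a contradiction. Q.E.D.

**Proof of Proposition 1:** For linear utility, $b=0$. Set $T=1$ under constant absolute risk aversion, and $T=c/2$ under bounded relative risk aversion. In both cases there is $L\ge1$, independent of $c$, such that

$$\frac1{LT}\le\frac{|u''(c+v)|}{u'(c)}\le\frac LT\qquad\text{for }|v|\le T.$$

Hence $v^2/(2LT)\le b(c,v)\le Lv^2/(2T)$ for $|v|\le T$. If $|h|\le T$, then $b(c,h/K)\le b(c,h)\le L^2b(c,-h)$. If $|h|>T$, convexity gives $|h|\le2L\,b(c,-h)$. So $K=2L^2$ works, as does any larger constant.

Now suppose that relative risk aversion tends to zero. Fix $K$ and take $h=-2Kc$. Then $b(c,h/K)=\infty$, while

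$$\frac{b(c,-h)}{|h|}\le1-\frac{u'((2K+1)c)}{u'(c)}\to0\qquad\text{as }c\to\infty.$$

Thus (12) fails for large $c$. Q.E.D.

**Proof of Theorem 3:** Since $D\ge0$, the plan $Y$ is sustainable and Theorem 2 applies. Write $V=V(x)$, $s^*=s(C^*)$ and $S^*=S(C^*)$.

Step 1. *A minimizing sequence.* Choose $X^n\in\mathcal B$ with $\mathcal L(X^n)\to V$. By Lemma A1.1 of Delbaen and Schachermayer (1994), any sequence of nonnegative random variables has convex combinations of its tails that converge almost surely in $[0,\infty]$. Since $\mathcal B$ and $\mathcal L$ are convex, I may assume that $X^n$ converges a.e. in $[0,\infty]^N$.

Let $X$ be the process of right limits of $\liminf_nX^n$. It is adapted, right continuous and nondecreasing, and $X^n\to X$ a.e.

Put $g^n=G(X^n)-X^n\cdot s^*\ge0$. By (7),

$$E\int g^n\,dt\to0,\qquad E\int(S^*+D)\cdot dX^n\to0.\tag{A.5}$$

Passing to a subsequence, $g^n\to0$ a.e. Lemma 1(i) and the inequality $\Pi\le D$ give

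$$E\int\big(G(X^n)+\pi\cdot X^n\big)dt\le\mathcal L(X^n)+x\cdot\Pi_0,\tag{A.6}$$

and the right side is bounded in $n$.

Let $C$ be sustainable and let $\tau$ be a bounded stopping time. Apply Lemma 1(i) to $X^n1_{[\tau,\infty)}$, started from zero, first with $f=s(C)$ and then with $f=\pi$. Using $D\le\kappa\Pi$,

$$E[X^n_\tau\cdot S_\tau(C)]+E\int_{(\tau,\infty)}S(C)\cdot dX^n\le E\int_\tau^\infty G(X^n)\,dt,$$

$$E[X^n_\tau\cdot D_\tau]+E\int_{(\tau,\infty)}D\cdot dX^n\le\kappa E\int_\tau^\infty\pi\cdot X^n\,dt.$$

Adding these inequalities and using (2) gives

$$E\big[X^n_\tau\cdot(S_\tau(C)+D_\tau)\big]\le E\int_\tau^\infty\big(G(X^n)+\kappa\,\pi\cdot X^n\big)dt.\tag{A.7}$$

Step 2. *Explosion.* By (A.6) and Fatou's lemma, $\liminf_nG(X^n)<\infty$ a.e. At a point where $X^{n,i}\to\infty$ while $X^{n,j}$ has a finite limit, a fixed small transfer from $j$ to $i$, starting at $Y$, shows that $G(X^n)\to\infty$. Such points therefore form a null set. By monotonicity and right continuity, all components of $X$ become infinite at the same time $\zeta$, almost surely. Thus $X$ is a multiplier. If some party can commit, then $\zeta=\infty$.

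Otherwise, every component of $S(C)+D$ is nonnegative. Apply Fatou's lemma to (A.7) at deterministic dates. For almost every $t$, it gives $S_t(C)+D_t=0$ almost surely on $\{\zeta\le t\}$. By right continuity, $S(C)+D=0$ throughout $[\zeta,\infty)$.

Taking $C=Y$ gives $D=0$ on $[\zeta,\infty)$, and so $\pi=0$ a.e. there. Hence $S(C)=0$ on $[\zeta,\infty)$ for every sustainable $C$. After $\zeta$, the martingale $S_t(C)+\int_0^ts(C)dv$ is continuous and of finite variation, so it is constant. Therefore $s(C)=0$, and $C=Y$, a.e. on $\{t\ge\zeta\}$.

Step 3. *Conditions (8) and (9).* On $\{t<\zeta\}$, lower semicontinuity and $g^n\to0$ give, a.e.,

$$G(X)\le\lim_nG(X^n)=X\cdot s^*\le G(X).$$

This is (8).

For $k>|x|$, the increments of $X^n\wedge k$ are no larger than those of $X^n$. By (A.5) and Lemma 1(ii), $E\int(S^*+D)\cdot d(X\wedge k)=0$. Letting $k\to\infty$ gives (9).

Step 4. *No value is lost in the limit.* Put

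$$\Gamma=E\int_0^\zeta G(X)\,dt,\qquad\Lambda=E\int_{[0,\zeta)}D\cdot dX=\lim_kE\int D\cdot d(X\wedge k).$$

The last equality uses $D=0$ on $[\zeta,\infty)$. By Fatou's lemma and Lemma 1(ii),

$$\Gamma\le\liminf_nE\int G(X^n)\,dt,\qquad\Lambda\le\liminf_nE\int D\cdot dX^n.\tag{A.8}$$

Hence $\Gamma+\Lambda\le V$. Also $E\int_0^\zeta\pi\cdot X\,dt<\infty$ by (A.6).

For the reverse inequality, let $Z^n=X^n\wedge X$. This is a bounded multiplier, and $Z^n\to X$ a.e. Lemma 1(i) and (2) give

$$V=x\cdot S^*_0\le E\int Z^n\cdot s^*\,dt+E\int D\cdot dZ^n.\tag{A.9}$$

Before $\zeta$, apply Lemma 3 with $y=X_t$ and $z=X^n_t$. After $\zeta$, recall that $s^*=0$. Together these give

$$Z^n\cdot s^*-N^2K^2g^n\le N^2K^2\,G(X)1_{t<\zeta}\qquad\text{a.e.}$$

The right side is integrable, and the left side converges a.e. to $G(X)1_{t<\zeta}$. The reverse Fatou lemma and (A.5) yield

$$\limsup_nE\int Z^n\cdot s^*\,dt\le\Gamma.$$

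For the last term in (A.9), write $Z^n=(Z^n\wedge k)+(Z^n-k)^+$ with $k>|x|$. Since $D\le\kappa\Pi$ and $Z^n\le X$, Lemma 1 gives

$$\limsup_nE\int D\cdot dZ^n\le E\int D\cdot d(X\wedge k)+\kappa E\int_0^\zeta\pi\cdot(X-k)^+dt.$$

The right side tends to $\Lambda$ as $k\to\infty$. Thus $V\le\Gamma+\Lambda$, and $\mathcal L(X)=V$.

Step 5. *Transversality.* Since $\mathcal L(X^n)\to\Gamma+\Lambda$, the two sequences in (A.8) converge to $\Gamma$ and $\Lambda$, respectively. Using $\Pi\le D$ and Lemma 1,

$$\limsup_nE\int\pi\cdot(X^n-k)^+dt\le\lim_nE\int D\cdot d(X^n-k)^+=\Lambda-E\int D\cdot d(X\wedge k).$$

The right side tends to zero as $k\to\infty$. Dominated convergence for $\pi\cdot(X^n\wedge k)$ then shows that $E\int\pi\cdot X^ndt\to E\int_0^\zeta\pi\cdot X\,dt$.

The nonnegative functions $G(X^n)+\kappa\pi\cdot X^n$ converge a.e. to $(G(X)+\kappa\pi\cdot X)1_{t<\zeta}$. Before $\zeta$ this follows from Step 3, and after $\zeta$ they equal $g^n$. Their integrals also converge, so they converge in $L^1$ by Scheffé's lemma.

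By monotonicity, $\liminf_nX^n_{\tau_k}\ge X_{\tau_k-}$ almost surely. Apply Fatou's lemma to the components in $J$ in (A.7); the other components do not depend on $n$. This gives

$$E\big[X_{\tau_k-}\cdot(S_{\tau_k}(C)+D_{\tau_k})\big]\le E\int_{\tau_k}^\zeta\big(G(X)+\kappa\pi\cdot X\big)dt\to0.$$

Since $D\ge0$, the upper limit of the expectation in (6) is at most zero. For the lower limit, (2) and (10) give

$$\sum_{i\in J}E\big[X^i_{\tau_k-}S^i_{\tau_k}(C)\big]\ge-\kappa E[X_{\tau_k-}\cdot\Pi_{\tau_k}]\ge-\kappa E\int_{\tau_k}^\zeta\pi\cdot X\,dt\to0.$$

If some $i\notin J$, then $\tau_k\uparrow\infty$ and $x^iE[S^i_{\tau_k}(C)]\to0$. This proves (6), so $X^*=X$ belongs to $\mathcal I(x)$. The remaining assertions follow from Theorem 1. Q.E.D.

**Proof of Corollary 1:** The maximum is attained by Theorem 2, applied with weights $\mathbf 1_1$ and with $D^i_0$ replaced by $\min\{D^i_0,-w^i\}$ for $i\ge2$. Call its value $W$.

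The set of vectors lying below $S_0(C)$ for some sustainable $C$ is convex, by Lemma 2. It contains no vector strictly above $(W,w^2,\dots,w^N)$ in every component. Separation gives $x\ge0$, $x\ne0$, such that

$$x\cdot S_0(C)\le x^1W+\sum_{i\ge2}x^iw^i\qquad\text{for all sustainable }C.$$

The plan in the hypothesis rules out $x^1=0$, so normalize $x^1=1$. Theorem 3 gives $X\in\mathcal I(x)$ with $\mathcal L(X)-\sum_{i\ge2}x^iw^i\le W$. Theorem 1 gives the reverse inequality for every admissible pair $(x,X)$. Q.E.D.

**Proof of Proposition 2:** Let $X$ and $X'$ be the two multipliers, and work before either explodes. By (8), each is proportional a.e. to the vector with components $1/(\beta^iu_i'(C^i))$. By right continuity, $X'=RX$ for a positive scalar process $R$ of locally finite variation, with $R_{0-}=1$. Thus

$$dX'^i=R\,dX^i+X^i_-\,dR.$$

If some $i\notin J$, then $R\equiv1$. Otherwise, (9) shows that $dX^i$ and $dX'^i$, and hence $dR$, vanish on $\{S^i(C)+D^i>0\}$. These sets cover the interval in question, so $R=1$ there. Q.E.D.

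## B Proofs for Section 3

Both proofs use the following family of economies. Write $b$ for the agent's function (11). The letter $A$ denotes a finite constant that may change from line to line and does not depend on the indices $n$, $k$ or $\ell$.

**The construction.** Take numbers $c_n>0$ and $h_n$, for $n\ge0$, with $e_n=c_n-h_n>0$. Require that $h_n>0$ for even $n$, that $h_n<0$ for odd $n$, and that

$$u'(c_n)\ge2u'(c_{n'})\quad\text{whenever $n$ is even and }|n-n'|=1.\tag{B.1}$$

In period $n$, the agent will earn $e_n$ and consume $c_n$. The agent is the *receiver* in even periods and the *payer* in odd periods, and the principal has the other role.

Set $\lambda_0=1$. Let $\lambda_{n+1}=\lambda_n$ for even $n$, and $\lambda_{n+1}=\lambda_nu'(c_{n+1})/u'(c_n)$ for odd $n$. Define the weights

$$X_n=\lambda_n\big(1,\ 1/u'(c_n)\big),\qquad x=X_0.$$

From period $n$ to period $n+1$, the payer's weight is unchanged and the receiver's weight at least doubles. Put

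$$\varepsilon_n=\frac{b(c_n,-h_n)}{|h_n|},\qquad w_n=\frac{1+e_n+|u(e_n)|}{|h_n|},\qquad T_\ell=\sum_{n\ge\ell}\frac{\lambda_\ell}{\lambda_n}w_n,$$

and assume that $T_0<\infty$. For odd $n$, $\varepsilon_n<1$ because $u$ is strictly increasing. Given $a_0>0$, define positive numbers $a_n$ and $m_n$ by

$$a_{n+1}=\frac{a_n}{1+\varepsilon_n},\qquad\lambda_nm_n|h_n|=a_{n+1}\qquad(n\text{ even}),$$

$$a_{n+1}=(1-\varepsilon_n)a_n,\qquad\lambda_nm_n|h_n|=a_n\qquad(n\text{ odd}).$$

The sequence $a_n$ decreases, and

$$m_n\big(1+e_n+|u(e_n)|\big)\le a_0w_n/\lambda_n.\tag{B.2}$$

Hence $\sum_nm_n$ is finite and proportional to $a_0$. Choose $a_0$ so that this sum equals $1/\rho$. Partition $[0,\infty)$ into periods $[t_n,t_{n+1})$ with $\int_{t_n}^{t_{n+1}}e^{-\rho t}dt=m_n$. This defines an income path, a plan $C$ and a multiplier $X$.

For fixed $y\in(0,\infty)^2$, $G_t(y)$ is at most a constant times $e^{-\rho t}(1+e_n+|u(e_n)|)$ in period $n$. So (B.2) implies Assumption 2.

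**Lemma 4**

*(i) The plan $C$ is sustainable, $(C,X)$ satisfies (8) and (9), and $X_{t-}\cdot S_t(C)\ge a_{n+1}>0$ throughout period $n$.*

*(ii) Let $\ell>0$ be even, with $c_\ell=c_0$. Let $\eta_0=0$ and $\eta_n\in[0,1/4]$ for $n<\ell$. Put*

$$R_n=\prod_{j<n}(1-\eta_j),\qquad g_n=\sup_{v:\,vh_n\ge0}\big\{\eta_n|v|-\tfrac12b(c_n,v)\big\}.$$

*Then*

$$V(x)-x\cdot S_0(C)\le\sum_{n<\ell}\frac{R_na_ng_n}{|h_n|}+AR_\ell T_\ell.\tag{B.3}$$

**Proof:** (i) Note that $(u(c_n)-u(e_n))/u'(c_n)=h_n+b(c_n,-h_n)$. Valued at the weights $X_n$, the receiver therefore gains $a_n$ during period $n$, and the payer loses $a_{n+1}$. The payer becomes the next receiver and keeps the same weight, so this loss is exactly repaid in the next period. The unweighted gains and losses are summable, because the weights grow geometrically.

It follows that during period $n$ the receiver's weighted surplus falls monotonically from $a_n$ to $0$, while the payer's rises from $0$ to $a_{n+1}$. Their sum moves monotonically from $a_n$ to $a_{n+1}$. Thus $C$ is sustainable. A weight jumps only when its owner's surplus is zero, which gives (9) and $X_{t-}\cdot S_t(C)=X_t\cdot S_t(C)$. Condition (8) holds by the definition of $X_n$.

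(ii) Define $\hat X$ as follows. In period $n<\ell$, multiply the receiver's weight in $X_n$ by $R_n$ and the payer's weight by $R_{n+1}$. From $t_\ell$ onward, set $\hat X=R_\ell X_\ell=R_\ell\lambda_\ell x$.

At the end of each period $n<\ell$, the payer's weight is again unchanged. The receiver's weight is multiplied by at least $2(3/4)^2>1$. Hence $\hat X\in\mathcal B$, and $(C,\hat X)$ satisfies (9). By Theorem 1, the left side of (B.3) is at most $\int(G(\hat X)-\hat X\cdot s(C))dt$.

The contribution of a period $n<\ell$ to this integral is $R_n\lambda_nm_n$ times

$$\sup_v\{\eta_nv-b(c_n,v)\}\quad(n\text{ even}),\qquad\sup_v\{-\eta_nv-(1-\eta_n)b(c_n,v)\}\quad(n\text{ odd}).$$

Each supremum is at most $g_n$, and $\lambda_nm_n\le a_n/|h_n|$. Since $S_{t_\ell}(C)\ge0$, the contribution of $[t_\ell,\infty)$ is at most $R_\ell\lambda_\ell\int_{t_\ell}^\infty G_t(x)dt$. By (B.2), this is at most $AR_\ell T_\ell$. Q.E.D.

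Fix $0<c_-<c_+$ with $u'(c_-)\ge2u'(c_+)$. Since $u$ is $C^2$ and $u''<0$, there are constants $0<A_1\le A_2$ such that

$$A_1v^2\le b(c_\pm,v)\le A_2v^2\qquad\text{for }|v|\le c_-/2.\tag{B.4}$$

Both proofs below also use the telescoping bound $\sum_nR_n\eta_n\le1$.

**Proof of Theorem 4:** Theorem 3 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. I construct an economy that violates (iii).

Step 1. *Special periods.* For each $k\ge1$, choose $(\bar c_k,\bar h_k)$ that violates (12) with $K=2^k$. Put

$$\bar\varepsilon_k=\frac{b(\bar c_k,-\bar h_k)}{|\bar h_k|}>0,\qquad\bar\eta_k=\frac{2^k\bar\varepsilon_k}{4},\qquad n_k=\Big\lceil\frac{2k}{\bar\eta_k}\Big\rceil.$$

The violation says that $\bar\eta_k<1/4$ and $b(\bar c_k,2^{-k}\bar h_k)>4\bar\eta_k|\bar h_k|$. By convexity, $\frac12b(\bar c_k,v)\ge\bar\eta_k|v|$ whenever $v$ has the sign of $\bar h_k$ and $|v|\ge2^{-k}|\bar h_k|$. Therefore

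$$\sup_{v\bar h_k\ge0}\big\{\bar\eta_k|v|-\tfrac12b(\bar c_k,v)\big\}\le2^{-k}\bar\eta_k|\bar h_k|,\qquad n_k\bar\varepsilon_k\le9k2^{-k},\qquad(1-\bar\eta_k)^{n_k}\le4^{-k}.\tag{B.5}$$

Step 2. *The income path.* A *pair* is an even period followed by an odd period. Arrange the pairs in consecutive blocks $k=1,2,\dots$, each of which has two parts.

The first part of block $k$ has $L_k\ge2$ pairs. For $0\le j<L_k$, the $j$th pair has $(c,h)$ equal to $(c_-,\theta)$ and then $(c_+,-\theta)$, where $\theta=c_-2^{-k}(3/4)^j$. In these periods, $\varepsilon_n\le A_2\theta$ and $w_n\le A/\theta$.

For the second part, use the Inada conditions to choose $c_k^-\le c_-$ and $c_k^+\ge c_+$ with

$$u'(c_k^-)\ge2u'(\bar c_k)\ge4u'(c_k^+).$$

This part has $n_k+2$ pairs. In each of the $n_k$ middle pairs, the period whose parity matches the sign of $\bar h_k$ is *special* and has $(c,h)=(\bar c_k,\bar h_k)$. Every other period has consumption $c_k^-$ if it is even and $c_k^+$ if it is odd. Choose the transfers in these other periods so small that incomes are positive and their $\varepsilon_n$ sum to at most $2^{-k}$. Condition (B.1) holds throughout.

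Finally, choose $L_k$ so large that the sum of $w_n$ over the second part is at most $2^{L_k}$.

Let $\ell_k$ be the first period of block $k$. Since $\lambda$ at least doubles after each pair,

$$\sum_{n\text{ in block }k}\frac{\lambda_{\ell_k}}{\lambda_n}w_n\le A2^k\sum_{j\ge0}(2/3)^j+1\le A2^k.$$

Also $\lambda_{\ell_{k+1}}\ge4\lambda_{\ell_k}$. Hence $T_{\ell_k}\le A2^k$, and in particular $T_0<\infty$. By (B.5) and the choices above, $\sum_n\varepsilon_n<\infty$. Thus $a_\infty=\lim_na_n>0$.

Step 3. *The plan is optimal.* Apply (B.3) with $\ell=\ell_{k+1}$. Take $\eta_n=\bar\eta_k$ in the special periods of block $k$, and $\eta_n=0$ otherwise. By (B.5),

$$V(x)-x\cdot S_0(C)\le a_02^{-k}\sum_nR_n\eta_n+A\,4^{-k}2^{k+1}\le A2^{-k}.$$

Letting $k\to\infty$ shows that $C$ is optimal.

Step 4. *The dual problem has no solution.* Suppose that $X'\in\mathcal I(x)$ is a solution. By Theorems 1 and 2, $(C,X')$ satisfies (8) and (9). By Lemma 4(i), the two constraints never bind together. Proposition 2 therefore gives $X'=X$ before the explosion time of $X'$. For the stopping times $\tau_k$ of $X'$, Lemma 4(i) now gives

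$$X'_{\tau_k-}\cdot S_{\tau_k}(C)\ge a_\infty>0.$$

This contradicts (6). Q.E.D.

**Proof of Proposition 3:** Let $c_n=c_-$ for even $n$ and $c_n=c_+$ for odd $n$. Let

$$h_n=\frac{(-1)^n\theta}{n+1},\qquad\theta=\min\Big\{\frac{c_-}2,\frac1{2A_2}\Big\}.$$

Income is bounded and bounded away from zero, and $T_\ell\le A(\ell+1)$. By (B.4), $A_1\theta/(n+1)\le\varepsilon_n\le1/(n+2)$. For either parity, $1-\varepsilon_n\le a_{n+1}/a_n\le e^{-\varepsilon_n/2}$. Hence

$$\frac{a_0}{n+1}\le a_n\le\frac{a_0}{(n+1)^p},\qquad p=\frac{A_1\theta}2\in(0,1/4].$$

For large $k$, apply (B.3) with $\ell=2k$. Take $\eta_n=\eta:=k^{p/2-1}$ for $k\le n<2k$, and $\eta_n=0$ otherwise. By (B.4) and convexity, $g_n\le\eta_n^2/(2A_1)$ once $\eta$ is small. Therefore

$$V(x)-x\cdot S_0(C)\le Ak^{1-p}\eta\sum_nR_n\eta_n+Ake^{-k\eta}\le Ak^{-p/2}+Ake^{-k^{p/2}}.$$

The right side tends to zero, so $C$ is optimal.

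Theorem 3 gives a dual solution. By Proposition 2, every dual solution equals $X$ before its explosion time. That time is almost surely infinite. Otherwise Lemma 4(i) would keep $X_{\tau_k-}\cdot S_{\tau_k}(C)$ above a positive constant on an event of positive probability, contradicting (6). So $X$ is the unique dual solution.

Finally, $\lambda_nm_n\ge a_{n+1}/|h_n|\ge a_0/(2\theta)$ and $e_n\ge c_-/2$. Hence

$$\int_0^\infty e^{-\rho t}X^1_tY^2_t\,dt=\sum_n\lambda_nm_ne_n=\infty.$$

Q.E.D.

## References

ALVAREZ, F., AND U. JERMANN (2000): "Efficiency, Equilibrium, and Asset Pricing with Risk of Default," *Econometrica*, 68(4), 775–797.

BANK, P., AND N. EL KAROUI (2004): "A Stochastic Representation Theorem with Applications to Optimization and Obstacle Problems," *Annals of Probability*, 32(1B), 1030–1067.

BANK, P., AND F. RIEDEL (2001): "Optimal Consumption Choice with Intertemporal Substitution," *Annals of Applied Probability*, 11(3), 750–788.

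BLOISE, G., AND P. REICHLIN (2011): "Asset Prices, Debt Constraints and Inefficiency," *Journal of Economic Theory*, 146(4), 1520–1546.

CASS, D. (1972): "On Capital Overaccumulation in the Aggregative, Neoclassical Model of Economic Growth: A Complete Characterization," *Journal of Economic Theory*, 4(2), 200–223.

DELBAEN, F., AND W. SCHACHERMAYER (1994): "A General Version of the Fundamental Theorem of Asset Pricing," *Mathematische Annalen*, 300(3), 463–520.

DELLACHERIE, C., AND P.-A. MEYER (1982): *Probabilities and Potential B*. North-Holland, Amsterdam.

GROCHULSKI, B., AND Y. ZHANG (2011): "Optimal Risk Sharing and Borrowing Constraints in a Continuous-Time Model with Limited Commitment," *Journal of Economic Theory*, 146(6), 2356–2388.

HA, G., J. JEON, AND T. KIM (2026): "Consumption and Investment When Welfare Floors Change over Time," arXiv:2610.09263.

HE, H., AND H. F. PAGÈS (1993): "Labor Income, Borrowing Constraints, and Equilibrium Asset Prices," *Economic Theory*, 3(4), 663–696.

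JEON, J., H. K. KOO, AND K. PARK (2019): "Optimal Insurance with Limited Commitment in a Finite Horizon," arXiv:1812.11669.

KOCHERLAKOTA, N. (1996): "Implications of Efficient Risk Sharing without Commitment," *Review of Economic Studies*, 63(4), 595–609.

KRAMKOV, D., AND W. SCHACHERMAYER (1999): "The Asymptotic Elasticity of Utility Functions and Optimal Investment in Incomplete Markets," *Annals of Applied Probability*, 9(3), 904–950.

MARCET, A., AND R. MARIMON (2019): "Recursive Contracts," *Econometrica*, 87(5), 1589–1631.

MARTINS-DA-ROCHA, V. F., AND Y. VAILAKIS (2015): "Constrained Efficiency without Commitment," *Journal of Mathematical Economics*, 61, 276–286.

MIAO, J., AND Y. ZHANG (2015): "A Duality Approach to Continuous-Time Contracting Problems with Limited Commitment," *Journal of Economic Theory*, 159, 929–988. Theorem and equation numbers refer to the version of September 10, 2014.

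PAVONI, N., C. SLEET, AND M. MESSNER (2018): "The Dual Approach to Recursive Optimization: Theory and Examples," *Econometrica*, 86(1), 133–172.

THOMAS, J., AND T. WORRALL (1988): "Self-Enforcing Wage Contracts," *Review of Economic Studies*, 55(4), 541–554.

ZERVOS, M. (n.d.): "Risk-Sharing with Two-Sided Commitment: A Continuous Time Version," seminar abstract, Imperial College London.

ŽITKOVIĆ, G. (2010): "Convex Compactness and Its Applications," *Mathematics and Financial Economics*, 3(1), 1–12. arXiv:0709.2730.
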